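# How Much Age-of-Information Does Decentralized Status Update Cost in Wireless Multiaccess Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminals that report randomly generated status packets over one channel must keep the age-of-information (AoI) low without seeing each other's buffers. Jiang, Krishnamachari, Zhou and Niu solved the single-terminal relaxation of this problem in closed form, and argued from simulations that decentralized access is universally near-optimal. We extend their closed form to the $N$-terminal network. The channel is error-free, a success or a collision lasts one slot, and an idle contention slot lasts $\varepsilon$. For Bernoulli arrivals with arbitrary rates, as $N\to\infty$ and then $\varepsilon\to0$, the best decentralized AoI is $1+\bar\kappa\sqrt\varepsilon+o(\sqrt\varepsilon)$ times the centralized optimum. The coefficient $\bar\kappa$ is explicit, and its worst-case value lies between $0.95$ and $1$. For every fixed $\varepsilon$ there are rates for which no decentralized protocol is asymptotically optimal. For any mutually independent arrival processes with known laws, and every $N$, the ratio is at most $1+4\sqrt\varepsilon+O(\varepsilon+N^{-1/3})$. Finally, for renewal arrivals with bounded mean residual life and unbounded nondecreasing penalties of finite mean, we give a necessary and sufficient condition for the single-terminal closed form, and Whittle's index under that condition.

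## I. Introduction

A monitor or controller can act only on the last status it has received. The AoI [1] is the time elapsed since that status was generated. When many terminals share a channel, the best terminal to serve depends on packet arrivals that only the terminals observe. Finding it takes channel time.

Jiang *et al.* [2] studied this problem for Bernoulli arrivals and one-packet buffers. Their main theorem solves Whittle's decoupled model [3], in which one terminal with arrival rate $\lambda$ pays $m$ per transmission. Treating thresholds as real numbers, they obtain the optimal cost
$$\hat J^*=\frac1\lambda+\beta,\qquad \frac{\beta^2}2+\Big(\frac1\lambda-\frac12\Big)\beta=m. \tag{1}$$
From it they derive an index and an index-prioritized random access policy (IPRA). The step from one terminal to a near-optimal decentralized network rests on a throughput argument and on simulations.

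In this paper we first determine exactly how far (1) extends to renewal arrivals and nonlinear penalties (Theorem 1). In the Bernoulli model we strengthen it to an inequality with an explicit remainder (Theorem 2). The remainder leads to our main result: the optimal AoI over all decentralized protocols in a large network, up to $o(\sqrt\varepsilon)$ and uniformly in the arrival rates (Theorem 3). Theorem 4 adds a guarantee for every network size and arbitrary independent arrivals.

### A. Related Work

Sun *et al.* [4] treat the integer thresholds in (1), add periodic arrivals, and approximate the index for unreliable channels. Nonlinear penalties are solved for fresh packets in [5] and for terminals without buffers in [6]. Tang *et al.* [7] give an index for buffered Bernoulli arrivals and nondecreasing penalties, using thresholds that increase with the packet age. Remark 1 shows that this structure can fail. Our renewal sums are those of $(s,S)$ inventory theory [8].

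The closest decentralized result is by Chen *et al.* [9]. For identical terminals, they obtain asymptotic optimality when the total arrival rate is below $1/e$ and, with ideal carrier sensing, when it tends to infinity. They also bound the AoI from below through the channel throughput. Bedewy *et al.* [10] optimize sleep-wake access for vanishing sensing time, and Fresh-CSMA [11] imitates a centralized scheduler. These works do not determine the optimum over all carrier-sensing protocols with random arrivals.

We borrow four tools: Molle's genie, which discloses two participants of each collision [12]; the classical $\sqrt{2\varepsilon}$ overhead of carrier sensing [13]; tree splitting [14]; and the idea of following independently simulated single-arm policies [15].

## II. System Model and Problem Formulation

There are $N$ terminals, and slot $t=1,2,\dots$ is the interval $[t,t+1)$. Each terminal keeps only its newest packet. Arrival processes are mutually independent.

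The state of terminal $n$ is $(a_n,d_n)$, initially $(1,0)$. Here $a_n$ is the age of the buffered packet, equal to one in its arrival slot. The *lag* $d_n$ is the AoI reduction that delivering it would give. Let $u_n(t)$ indicate a delivery, with $\sum_nu_n(t)\le1$, and put $d_n'=d_n(1-u_n)$. The AoI is $h_n=a_n+d_n'$. The next state is $(1,a_n+d_n')$ after an arrival and $(a_n+1,d_n')$ otherwise. A policy $\pi$ has average AoI
$$\Delta_\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t\le T}\sum_n\mathbb E\,h_n(t).$$

Let $\Delta^*$ be the infimum over causal policies that see all states. The terminals' last deliveries lie in distinct slots, so $\Delta^*\ge N/2$.

### A. Decentralized Status Update Process

Fix $\varepsilon$ with $1/\varepsilon\in\mathbb N$. The channel runs in consecutive *rounds*. At the start of a round, each terminal decides whether to transmit its buffered packet.

- With no transmitter, the round is idle and lasts $\varepsilon$.
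- With one transmitter, it is a success and lasts one slot.
- With several, it is a collision and lasts one slot.

These are the durations used in [2], where $\varepsilon=\delta/T_{\mathsf s}$. A success counts as a delivery in the slot in which it starts. Counting it one slot later would add at most one to the average AoI.

A terminal knows the arrival laws, its own arrivals so far, all past outcomes and the senders of past successes. It may use private and common randomness. Let $\Delta^*_\varepsilon\ge\Delta^*$ be the infimum over such protocols.

Our lower bound holds even if each success discloses its sender's whole arrival history. It therefore covers IPRA, and also polling by a receiver with free feedback.

## III. Decoupled Model and Index

### A. Renewal Arrivals and General Penalties

Consider one terminal that pays $c(h)+mu$ per slot, with optimal average cost $\hat J^*(m)$. Its interarrival times are i.i.d. copies of $X\ge1$. Write
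$$p_i=\Pr(X=i),\qquad P_i=\Pr(X\ge i),\qquad R_a=\frac1{P_a}\sum_{i\ge a}P_i,\qquad \mu=R_1.$$
Let $v_j$ be the probability of an arrival exactly $j$ slots after a given one, with $v_0=1$. The states are the pairs $(a,d)$ with $P_a>0$ and $d\in\mathcal D=\{j:v_j>0\}$.

We assume that the mean residual life $R_a$ is bounded. We also assume that $c\ge0$ is nondecreasing and unbounded, with $\sum_iP_ic(i+d)<\infty$ for all $d$. Put
$$e_i(d)=c(i+d)-c(i),\qquad W_a(d)=\frac1{P_a}\sum_{i\ge a}P_ie_i(d),\qquad W=W_1,\qquad \bar c=\frac1\mu\sum_iP_ic(i).$$
For $\beta\ge0$ define
$$\Phi_\beta(d)=\sum_{j\ge0}v_j\big(\mu\beta-W(d+j)\big)^+,\qquad M(\beta)=\Phi_\beta(0),\qquad \varphi_\beta=M(\beta)-\Phi_\beta .$$
These sums have finitely many nonzero terms, and $M$ is an increasing bijection of $[0,\infty)$.

As in [2], actions are compared through the Bellman equation, and ties are resolved by scheduling. The model is *indexable* if the set of idle states grows from empty to everything as $m$ goes from $0$ to $\infty$.

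**Theorem 1.** *Under these assumptions, $\hat J^*(m)=\bar c+M^{-1}(m)$ for all $m\ge0$ if and only if*
$$W_a(d)\le\mathbb E\big[\varphi_{W(d)/\mu}(X)\mid X\ge a\big]\quad\text{for all states }(a,d). \tag{2}$$
*In that case the model is indexable. The index of $(a,d)$ is $M(\beta^*)$, where $\beta^*$ is the largest $\beta$ such that*
$$\sum_{i=a}^k\big[P_ie_i(d)-p_i\varphi_\beta(i)\big]\ge0\quad\text{for all }k\ge a. \tag{3}$$
*Condition (2) holds if $W_a\le W$ for all $a$. For $c(h)=h$, it is equivalent to $R_a\le\mu$ for all $a$.*

*Proof:* See Appendix A. ∎

**Remark 1.** The condition $W_a\le W$ covers any admissible penalty with periodic arrivals. It also covers concave penalties whenever $P_{a+i}\le P_aP_{1+i}$, which includes Bernoulli arrivals. For Bernoulli arrivals with $\lambda<1$ and strictly convex $c$, Appendix A shows that (2) fails. For some $m$, sending packets only on arrival is then suboptimal, and hence so is every policy whose thresholds are nondecreasing in $a$.

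### B. A Remainder Term

From now on $c(h)=h$. For Bernoulli arrivals of rate $\lambda$,
$$M(\beta)=\frac\beta\lambda+\sum_{j\ge1}(\beta-j)^+ .$$
This agrees with [4], and with (1) at integer $\beta$. The sum lies between $\beta(\beta-1)/2$ and $\beta^2/2$, so $\beta=M^{-1}(m)$ satisfies
$$0\le\frac1\lambda+\beta-\sqrt{2m+\lambda^{-2}}\le1. \tag{4}$$

**Theorem 2.** *For Bernoulli arrivals, every causal policy and every $T$,*
$$\mathbb E\sum_{t\le T}(h+mu)\ge T\Big(\frac1\lambda+\beta\Big)+\mathbb E\sum_{t\le T}u\,\Gamma(a,d)-m-\lambda^{-2},$$
*where*
$$\Gamma(a,d)=\sum_{j=1}^{a-1}(\beta-j)^++\frac{(\beta-d)^+}\lambda+(a-1)(d-\beta)^+ .$$

*Proof:* See Appendix B. ∎

## IV. Optimal Decentralized Status Update

### A. Bernoulli Arrivals with Arbitrary Rates

Let the rates be $\lambda_n\in(0,1]$. Put $\tau_n=\sqrt{2m+\lambda_n^{-2}}$, where $m\ge0$ is the smallest number for which $\sum_n1/\tau_n\le1$. Define
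$$\nu_n=\lambda_n\tau_n,\qquad A_n=\tau_n-\frac m{\tau_n}=\frac{\tau_n}2\big(1+\nu_n^{-2}\big).$$
For $\nu>1$ and a standard exponential variable $\xi$, let
$$\zeta(\nu)=\mathbb E\sqrt{\min\Big\{1,\frac{2(\nu-1+\xi)}{\nu^2-1}\Big\}},\qquad \kappa(\nu)=\sqrt2\,\frac{\nu^2-1}{\nu^2+1}\,\zeta(\nu),$$
and let $\kappa(1)=0$. Jensen's inequality and the identity $(\nu^2+1)^2-4\nu(\nu^2-1)=(\nu^2-2\nu-1)^2$ give
$$\kappa(\nu)\le\frac{2\sqrt{\nu(\nu^2-1)}}{\nu^2+1}\le1. \tag{5}$$
In particular, the continuous function $\kappa$ vanishes at $1$ and at infinity. Finally, set
$$\Delta_0=\frac1N\sum_nA_n,\qquad \Delta_1=\frac1N\sum_nA_n\kappa(\nu_n).$$
The choice of $m$ gives $N\Delta_0=\sum_n\tau_n-m$ and $m/N\le N/2\le\Delta_0$.

**Theorem 3.** *For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. For each $\varepsilon\le\varepsilon_0$, all $N\ge N_0(\varepsilon,\eta)$ and all Bernoulli rates,*
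$$\big|\Delta^*_\varepsilon-\Delta_0-\sqrt\varepsilon\,\Delta_1\big|\le\eta\sqrt\varepsilon\,\Delta_0. \tag{6}$$
*Moreover, $\Delta_0\le\Delta^*\le(1+o(1))\Delta_0$ as $N\to\infty$, uniformly in the rates.*

*Proof:* Summing Theorem 2 over the terminals, and using (4) and $\sum_nu_n\le1$, gives $\Delta^*\ge\Delta_0$. Appendices C and D prove the two sides of (6). The last claim follows because $\Delta^*\le\Delta^*_\varepsilon$ for every $\varepsilon$. ∎

The coefficient in the abstract is thus $\bar\kappa=\Delta_1/\Delta_0$.

**Corollary 1.** *For Bernoulli arrivals, as $\varepsilon\to0$,*
$$\limsup_{N\to\infty}\ \sup_{\lambda_1,\dots,\lambda_N}\frac{\Delta^*_\varepsilon}{\Delta^*}=1+\kappa_{\max}\sqrt\varepsilon+o(\sqrt\varepsilon),\qquad \kappa_{\max}=\max_\nu\kappa(\nu)\in[0.95,1].$$
*There is also an absolute $c_0>0$ such that, for every $\varepsilon$ and $\lambda_n=3/N$,*
$$\liminf_{N\to\infty}\Delta^*_\varepsilon/\Delta^*\ge1+c_0\sqrt\varepsilon .$$

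*Proof:* Equal rates $\nu/N$ with $\nu\ge1$ give $\tau_n=N$ and $\bar\kappa=\kappa(\nu)$. The first claim follows from Theorem 3, (5) and
$$\kappa(3)=\frac{2\sqrt2}5\Big(\sqrt2+e^2\int_{\sqrt2}^2e^{-x^2}dx\Big)=0.951\ldots$$
For the second, $m=4N^2/9$ and $\Delta^*\sim\Delta_0=5N/9$. Apply Proposition 1 of Appendix C with $B=3$ and a fixed small $\delta$. ∎

**Remark 2.** The formula for $\zeta$ has a simple interpretation. Channel time is worth $m$ per slot, so discovering a packet by contention costs about $m\sqrt{2\varepsilon}$. Polling a terminal of AoI $x$ every $\gamma$ slots costs about $m\varepsilon/(\lambda\gamma)+x\gamma/2$ per packet. The minimum over $\gamma$ is $m\sqrt{2\varepsilon}\sqrt{x/(\lambda m)}$. The protocol of Appendix D takes the cheaper option, and Appendix C shows that nothing does better to this order.

### B. Arbitrary Arrivals and Every Network Size

Let $\pi$ be any centralized policy. The following protocol needs only carrier sensing and a common clock.

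**Algorithm 1 (framed random access).** Use frames of $L=\lceil N^{2/3}\rceil$ slots, and let $K=\lceil L\sqrt\varepsilon\,\rceil/\varepsilon$.

1. Each terminal privately simulates $\pi$, using its own real arrivals and independently sampled arrivals for the others. It makes a *request* whenever its simulation schedules it.
2. A terminal that made a request during a frame picks one of $K$ positions uniformly for the next frame.
3. The positions are played in order, one per round, while at least one slot of that frame remains. Each terminal transmits in the position it picked. Failed attempts are not repeated.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $N$, all $\varepsilon$ and all mutually independent arrival processes with known laws,*
$$\Delta^*_\varepsilon\le\big(1+4\sqrt\varepsilon+C(\varepsilon+N^{-1/3})\big)\Delta^* .$$

*Proof:* See Appendix E. ∎

**Remark 3.** The arrivals may be bursty or nonstationary. By Corollary 1, the order $\sqrt\varepsilon$ cannot be improved.

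## V. Conclusions

For large networks, the question posed in [2] has a precise answer. Decentralized status update is universally near-optimal when the contention slot vanishes, and it is not universally asymptotically optimal for any fixed contention slot. With Bernoulli arrivals, the leading loss is $\sqrt\varepsilon\,\Delta_1$. The upper bounds are attained by the protocols constructed here, and we claim none for the original IPRA. Unreliable channels and the exact loss for small $N$ are not treated.

## Appendix A: Proof for Theorem 1

Auxiliary notation is local to each appendix. Fix $\beta$, put $m=M(\beta)$, and drop the subscript $\beta$. The renewal equation for $v$ gives
$$\Phi(d)=(\mu\beta-W(d))^++\mathbb E\,\Phi(d+X),$$
so $\mathbb E\varphi(X)=\mu\beta$. Also, $\varphi$ is nondecreasing with values in $[0,m]$, and $\Phi(d)=0$ when $W(d)\ge\mu\beta$.

The cost $c(a(t))$ does not depend on the policy and averages $\bar c$, so we subtract it. Define
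$$G(a,d)=W_a(d)-\beta R_a+\mathbb E[\varphi(d+X)\mid X\ge a],$$
$$Y_k(d)=\sum_{i\ge k}\big[P_ie_i(d)-p_i\big(\varphi(i)+\Phi(i+d)\big)\big],\qquad Y_\infty=0.$$
Direct substitution gives $Y_a(d)=P_a[G(a,d)-G(a,0)-m]$ and
$$G(1,d)-\varphi(d)=Y_1(d)^+=(W(d)-\mu\beta)^+. \tag{7}$$
When $W(d)\ge\mu\beta$, we have $Y_1(d)=W(d)-\mu\beta$.

*Sufficiency.* Assume (2). We claim that $Y_k(d)\le(W(d)-\mu\beta)^+$ for all $k$ and all $d\in\mathcal D$. Both sides are affine in $\mu\beta$ between consecutive points of $W(\mathcal D)$. We may therefore take $\mu\beta=W(b)$ with $b\in\mathcal D$.

Then $Y_1(b)=0$, and (2) says $Y_k(b)\le0$. Every summand of $Y_k(d)$ is nondecreasing in $d$. Hence $Y_k(d)\le0$ for $d\le b$. For $d\ge b$, we get $Y_1(d)-Y_k(d)\ge Y_1(b)-Y_k(b)\ge0$. This proves the claim.

Set
$$f(a,d)=G(a,d)-\frac1{P_a}\sup_{k\ge a}Y_k(d).$$
The supremum is nonnegative because $Y_k\to0$. By the claim and (7), $f(1,d)=\varphi(d)$ and $f(a,0)=G(a,0)$. Also $-\beta R_a\le f\le2m$.

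Separating the term $i=a$ in $G$ shows that the value of idling is
$$Q(a,d):=e_a(d)-\beta+\frac{p_af(1,a+d)+P_{a+1}f(a+1,d)}{P_a}=G(a,d)-\frac1{P_a}\sup_{k>a}Y_k(d).$$
The value of scheduling is $m+Q(a,0)=G(a,d)-Y_a(d)/P_a$. The smaller of the two is $f(a,d)$. Thus $f$ is a bounded solution of the Bellman equation, and telescoping gives $\hat J^*=\bar c+\beta$.

*The index.* Scheduling is optimal exactly when $Y_a(d)\ge Y_k(d)$ for all $k>a$. If $W(d)\ge\mu\beta$, this is (3).

The left derivative of $\varphi_\beta(i)$ in $\beta$ is
$$\mu\sum_jv_j\mathbf 1\{W(j)<\mu\beta\le W(j+i)\}.$$
It is positive when $p_i>0$: take the largest multiple $j$ of $i$ with $W(j)<\mu\beta$. So if $W(d)<\mu\beta$, condition (2) makes the sum in (3) negative for $k=\infty$. That sum is at least $Y_a(d)$, so idling is strictly better.

Thus (3) characterizes scheduling in both cases. It holds at $\beta=0$ and fails for $\beta>W(d)/\mu$. Its left sides are continuous and nonincreasing in $\beta$. This proves indexability and the index formula.

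*Necessity.* Consider an interarrival period that starts with lag $d$, in which the packet is sent if it reaches age $k\le\infty$. Take its expected cost, subtract $\beta$ per slot, and add the expected $\varphi$ of the next lag. The result is $G(1,d)-Y_k(d)$. By (7), its minimum over $k\in\{1,\infty\}$ is $\varphi(d)$. Hence $\bar c+\beta$ is always the optimal cost among policies that send only on arrival.

Suppose (2) fails at $(a,b)$, and take $\mu\beta=W(b)$, so that $Y_a(b)>0$. Use $k=\infty$ for $d<b$, $k=a$ for $d=b$, and $k=1$ for $d>b$. The quantity above equals $\varphi(d)-Y_a(b)\mathbf 1\{d=b\}$.

Lag $b$ has positive frequency. Indeed, the lag reaches or exceeds $b$ within $b$ arrivals. If it exceeds $b$, it restarts as a renewal process, which hits $b$ with probability $v_b>0$. Telescoping gives $\hat J^*<\bar c+\beta$.

*Special cases.* Since $\mathbb E[\varphi(X)\mid X\ge a]\ge\mathbb E\varphi(X)$, the condition $W_a\le W$ implies (2). If $d$ is the least value of $X$, then $\varphi_{W(d)/\mu}(X)$ is constant and equals $W(d)$. So (2) requires $W_a(d)\le W(d)$ at this $d$. For $c(h)=h$ this reads $R_a\le\mu$. For Bernoulli arrivals with $\lambda<1$ and strictly convex $c$, it fails at $a=2$. ∎

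## Appendix B: Proof for Theorem 2

Let
$$H(a,d)=\frac{(\beta-d)^+}\lambda+\sum_{j\ge a}(\beta-d-j)^+ .$$
Then $0\le H\le m$ and
$$H(a,d)=(\beta-d)^++(1-\lambda)H(a+1,d)+\lambda H(1,a+d).$$
Telescoping along the trajectory gives
$$\mathbb E\sum_{t\le T}(\beta-d')^+\le m+\mathbb E\sum_{t\le T}u\,[H(a,0)-H(a,d)].$$

A delivery in state $(a,d)$ with $d>0$ is preceded by $a-1$ slots with $d'=d$. These slots are disjoint for different deliveries, so
$$\sum_{t\le T}(d'-\beta)^+\ge\sum_{t\le T}u\,(a-1)(d-\beta)^+ .$$

Insert both bounds into $h=a+\beta-(\beta-d')^++(d'-\beta)^+$. The theorem follows from
$$m-H(a,0)=\sum_{j=1}^{a-1}(\beta-j)^+,\qquad H(a,d)\ge\frac{(\beta-d)^+}\lambda,\qquad \mathbb E\sum_{t\le T}a\ge\frac T\lambda-\frac1{\lambda^2}.\qquad∎$$

## Appendix C: Proof for the Lower Bound in Theorem 3

Fix $B\ge2$, and call a terminal *moderate* if $1+1/B\le\nu_n\le B$. Put
$$\mathcal Z=\sum_{n\text{ moderate}}\frac{\zeta(\nu_n)}{\tau_n}\le1 .$$
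The moderate terminals contribute $\sqrt2\,m\mathcal Z/N$ to $\Delta_1$. By (5), the others contribute an arbitrarily small multiple of $\Delta_0$ when $B$ is large.

If $m\le N$, the moderate contribution is at most $\sqrt2$, and the bound $\Delta^*_\varepsilon\ge\Delta_0$ suffices. Otherwise we use the following result. In this appendix, $C$ denotes constants that depend only on $B$.

**Proposition 1.** *Let $m>N$, let $\delta>0$ be small in terms of $B$, and let $N$ be large in terms of $B$ and $\delta$. For every $\varepsilon$ and every decentralized protocol $\pi$, the quantity $\Lambda=N(\Delta_\pi-\Delta_0)/m$ satisfies*
$$\big(1+C\sqrt\varepsilon/\delta^2\big)\Lambda\ge\sqrt{2\varepsilon}\,(\mathcal Z-C\delta)-CN^{-1/2}.$$

Since $m/N\le\Delta_0$, the lower bound in (6) follows by choosing $B$, $\delta$, $\varepsilon$ and $N$ in that order.

*Proof:* Assume $\Lambda<\infty$. Let $\beta_n$ and $\Gamma$ be as in Theorem 2, at the common price $m$. For a moderate terminal, $\beta_n$ and $1/\lambda_n$ are within constant factors of $\sqrt m$. Put $y_n=\lfloor\delta^2/\lambda_n\rfloor$. We may assume $\lambda_n\le\delta^2$ and $y_n+1\le\beta_n/2$ for all moderate terminals.

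The *rate* of a quantity is its expected total over slots $1,\dots,T$, divided by $T$. We omit terms that vanish as $T\to\infty$.

**Step 1: The loss budget.** Let $\theta_n$ be the success rate of terminal $n$. Let $g_n$ be the rate of $h_n+mu_n$, minus $\tau_n$. Then
$$\frac1m\sum_ng_n+1-\sum_n\theta_n\le\Lambda .$$
By Theorem 2 and (4), $g_n$ is at least the rate of $u_n\Gamma$.

Give an idle round the *loss* $\varepsilon$, a collision the loss $1$, and a success the loss $\Gamma/m$. The rounds fill the time axis, so
$$\text{the rate of loss is at most }\Lambda. \tag{8}$$

Theorem 2 at the price $(1+\delta)m$ gives
$$g_n+\delta m\theta_n\ge\sqrt{\tau_n^2+2\delta m}-\tau_n\ge(1-\delta)\frac{\delta m}{\tau_n}.$$
Therefore
$$\sum_{n\text{ moderate}}\zeta(\nu_n)\theta_n\ge\mathcal Z-\delta-\Lambda/\delta. \tag{9}$$

**Step 2: Weights of successes.** Put $z_n=\min\{1,(a_n+d_n)/(\lambda_nm)\}$, and give a success of terminal $n$ the *weight* $\sqrt{z_n}$.

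Condition on the history up to a success of a moderate terminal, and drop its index. Suppose the delivered packet arrived in slot $s$. Let $Z$ be the least $j\ge\beta$ with an arrival in slot $s+j$. Let $F$ be the event of an arrival in some slot $s+j$ with $\beta-y_n\le j<\beta$.

No packet has arrived since $s$, and future arrivals are independent of the history. So $\Pr(F)\le\delta^2$, and $Z$ stochastically dominates $\beta-1$ plus a geometric variable of mean $1/\lambda$. By (4) and $\lambda^2m=(\nu^2-1)/2$, for large $N$,
$$\mathbb E\sqrt{\min\{1,Z/(\lambda m)\}}\ge\zeta(\nu)-\delta .$$

At the terminal's next success, either $d\ge Z$, or $F$ has occurred, or $d<\beta-y_n$. In the last case $\Gamma\ge y_n/\lambda\ge\delta^2m/C$. Sum over successes. At most $N$ of them have no successor by slot $T$. By (8) and (9),
$$\text{the weight of moderate successes has rate at least }\mathcal Z-C\delta-C\Lambda/\delta^2. \tag{10}$$

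**Step 3: The genie.** Condition on all the randomness used by the protocol. In each round, a genie asks terminals $1,2,\dots$ in turn whether they transmit, and stops after finding two transmitters. A terminal found transmitting is *exposed*, and its arrivals so far are added to the genie's record. There are at most two exposures per slot.

The record determines all public information, including every $z_n$. Given the record, each answer depends on the arrivals of one terminal only. By induction, the arrival sequences consistent with a record form a product set $\prod_n\Omega_n$. The terminals are therefore conditionally independent.

Let $q_n$ be the conditional probability that terminal $n$ transmits in the current round. Queries to other terminals do not change it. Let $S_{n,s}$ be the product of $1-q_n$ over the queries to $n$ since the start of slot $s\ge2$. As long as $n$ has not been exposed since then,
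$$\Pr(\text{arrival at }n\text{ in slot }s\mid\text{record})\le\lambda_n/S_{n,s}. \tag{11}$$
Indeed, this probability is $\lambda_n$ at the start of slot $s$. Each silent answer then restricts $\Omega_n$ to a subset of conditional probability $1-q_n$.

**Step 4: Regular successes.** Consider a transmission by a moderate terminal $n$ of a packet that arrived in slot $s$. Call it *regular* if, at the start of the round,

1. $a_n-1\le y_n$ and $d_n>0$;
2. $n$ has not been exposed since the start of slot $s$;
3. $S_{n,s}\ge1-\delta$;
4. $q_n\le\delta$.

We bound the rate of irregular moderate successes according to the first condition that fails.

*Condition 1.* Here $\Gamma\ge\delta^2m/C$, so by (8) the rate is at most $C\Lambda/\delta^2$.

*Condition 2.* Since $d_n>0$, the previous exposure of $n$ was in a collision. Each collision accounts for at most two such successes, so the rate is at most $2\Lambda$.

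*Condition 3.* Fix $n$ and $s$. Let $I$ indicate that $n$ has not been exposed since the start of slot $s$. Along the queries, $I/S_{n,s}$ is a supermartingale starting at one, where we set it to zero after exposure. Stop it when $S_{n,s}<1-\delta$ or at the end of slot $s+y_n$. The stopped values satisfy
$$\mathbb E[I(1/S-1)]\le1-\mathbb EI\le\Pr(n\text{ is exposed in slots }s,\dots,s+y_n).$$
On the event $E=\{I=1,\ S<1-\delta\}$ we have $1/S\le(1/S-1)/\delta$. By (11),
$$\Pr(E,\text{ arrival at }n\text{ in slot }s)\le\frac{\lambda_n}\delta\Pr(n\text{ is exposed in slots }s,\dots,s+y_n).$$
Each pair $(n,s)$ gives at most one success of this type, and only on the event on the left. Sum over $n$ and $s$, using $\lambda_n(y_n+1)\le2\delta^2$. The rate is at most $4\delta$.

*Condition 4.* By (11), the conditional probability of a transmission satisfying conditions 1–3 is at most $2\delta^2/(1-\delta)\le3\delta q_n$. By conditional independence, the rate is at most $3\delta$.

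Together with (10), these bounds show that
$$\text{the weight of regular successes has rate at least }\mathcal Z-C\delta-C\Lambda/\delta^2. \tag{12}$$

**Step 5: The loss in one round.** Condition on the record at the start of a round. Let $r_{n,y}$ be the probability that $n$ transmits regularly with $a_n-1=y$, and put $r_n=\sum_yr_{n,y}$. For such a transmission,
$$\Gamma\ge y\big(\max\{d_n,\beta_n\}-y_n\big)\ge(1-C\delta)\,y\,(a_n+d_n)\ge(1-C\delta)\,m\lambda_nz_ny .$$

By (11), $r_{n,y}\le\lambda_n/(1-\delta)$. Spread each mass $r_{n,y}$ uniformly over $[y,y+1)$, and compare with the same total mass packed next to zero at maximal density. This gives
$$\sum_yy\,r_{n,y}\ge\frac{(1-\delta)r_n^2}{2\lambda_n}-\frac{r_n}2 .$$

If some $q_n=1$, no regular success is possible. Otherwise let $P=\prod_n(1-q_n)$ and $x_n=r_n/(1-q_n)$. The round is idle with probability $P$. It is a regular success of $n$ with probability $Px_n$. It is a collision with probability at least $P\sum_{n<k}x_nx_k$.

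Recall that $x_n>0$ implies $q_n\le\delta$ and $\lambda_n\le CN^{-1/2}$. Apart from a term of at most $CN^{-1/2}\Pr(\text{success})$, the expected loss is therefore at least
$$P\Big[\varepsilon+\sum_{n<k}x_nx_k+\frac{1-C\delta}2\sum_nz_nx_n^2\Big]
\ge P\Big[\varepsilon+\frac{1-C\delta}2\Big(\sum_nx_n\sqrt{z_n}\Big)^2\Big]
\ge(1-C\delta)\sqrt{2\varepsilon}\sum_nPx_n\sqrt{z_n}.$$
The last sum is the expected weight of regular successes in the round. Sum over rounds and use (8) and (12):
$$\Lambda\ge(1-C\delta)\sqrt{2\varepsilon}\,\big(\mathcal Z-C\delta-C\Lambda/\delta^2\big)-CN^{-1/2}.$$
Rearranging proves the proposition. ∎

## Appendix D: Proof for the Upper Bound in Theorem 3

We take $B$ large, then $\varepsilon$ small, then $N$ large. All estimates are uniform in the rates, and implied constants may depend on $B$. Write $\sigma_n=1/\lambda_n$.

First replace each $\tau_n$ by $\tau_n+\varepsilon N$. Recompute $\nu_n=\tau_n/\sigma_n$ and $A_n=(\tau_n+\sigma_n^2/\tau_n)/2$. This raises $\Delta_0$ by at most $\varepsilon\Delta_0$.

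It changes $\Delta_1$ by $o(1)\Delta_0$ as $\varepsilon\to0$. Indeed, if $\tau_n\ge\sqrt\varepsilon N$, then $\log\nu_n$ changes by at most $\sqrt\varepsilon$, and $\kappa$ is uniformly continuous in $\log\nu$. The other terminals have $A_n\le2\sqrt\varepsilon N$.

We may thus assume $\tau_n-\sigma_n\ge\varepsilon N$ and $\sum_n1/\tau_n\le1$.

**Step 1: Request processes.** Drop the terminal index, and put $m=(\tau^2-\sigma^2)/2$. After each *request*, the terminal waits $b$ slots. It then waits a geometric time $X$ for the next arrival, which we call the *trigger*.

The terminal has polling offsets $s_1<s_2<\cdots$, and we set $s_0=0$. If $X\le s_j$ for some $j$, it requests at the first such offset. Otherwise it requests at once and *contends*.

Let $Y$ be the delay from trigger to request, so that a cycle lasts $U=b+X+Y$. Let $\Pi$ be the mean number of polling offsets reached per cycle, and $\varrho$ the probability of contending. Neither depends on $b$. Set
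$$\omega=\varepsilon\Pi+\sqrt{2\varepsilon}\,\varrho,\qquad b=\big\lceil\tau(1+\omega+\varepsilon^{2/3})-\sigma-\mathbb EY\big\rceil,$$
$$Z=\tau-\sigma+X,\qquad \mathcal C=m\omega+\mathbb E[ZY].$$
We choose the offsets in three cases.

*Case $\nu<1+1/B$.* Use no offsets. Then $\mathcal C=\sqrt{2\varepsilon}\,m\le\sqrt{2\varepsilon}\,\tau^2/B$.

*Case $\nu>B$.* Use all positive multiples of $\lceil\tau\sqrt{\varepsilon/B}\,\rceil$. Then $\varrho=0$ and $\Pi\le1+(\varepsilon B)^{-1/2}$, so $\mathcal C\le2\tau^2\sqrt{\varepsilon/B}$.

*Moderate case.* Let $\gamma(x)=\sqrt{2\varepsilon m\sigma/x}$ and $s_{j+1}=s_j+\lceil\gamma(\tau-\sigma+s_j)\rceil$. Stop at the first offset with $\tau-\sigma+s_j\ge\lambda m$.

The cells $(s_j,s_{j+1}]$ have length $\Theta(\sqrt\varepsilon\,\tau)$. Within a cell, $Z$ and the probability mass function of $X$ vary by a factor $1+O(\sqrt\varepsilon)$. Up to such a factor,
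$$\Pr(X>s_j)=\frac{\Pr(\text{cell})}{\lambda\gamma},\qquad \mathbb E[Y\mid\text{cell}]=\frac\gamma2 .$$
Put $I=\mathbb E\big[\sqrt{Z/(\lambda m)}\,;Z\le\lambda m\big]$. Summing over cells gives
$$\varepsilon\Pi=\sqrt{\varepsilon/2}\,I+O(\varepsilon),\qquad \frac{\mathbb E[ZY]}m=\sqrt{\varepsilon/2}\,I+O(\varepsilon),\qquad \varrho=\Pr(Z>\lambda m)+O(\sqrt\varepsilon).$$
As $N\to\infty$, $\lambda X$ tends to a standard exponential variable. Hence $\mathcal C=\sqrt{2\varepsilon}\,m\zeta(\nu)+O(\varepsilon m)$.

In all three cases, $\omega=O(\sqrt\varepsilon)$, $Y=O(\sqrt\varepsilon\,\tau)$ and $b\ge\varepsilon N/(2B+2)$.

Let $\tilde h(t)$ be the age of the trigger of the latest request. The cycles are i.i.d., so its stationary mean is
$$\tilde A=\mathbb EY+\frac{\mathbb EU+1}2+\frac{\operatorname{Var}U}{2\,\mathbb EU}.$$
Insert $\mathbb EU=\tau(1+\omega+O(\varepsilon^{2/3}))$ and $\operatorname{Var}U\le\sigma^2+2\operatorname{Cov}(X,Y)+O(\varepsilon\tau^2)$. Using $A\ge\tau/2$, we get
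$$\tilde A\le A+\frac{\mathcal C}\tau+O(\varepsilon^{2/3}\tau)\le A\Big[1+\sqrt\varepsilon\Big(\kappa(\nu)+\frac4{\sqrt B}\Big)+O(\varepsilon^{2/3})\Big]. \tag{13}$$

**Step 2: Serving the requests.** Suppose the request processes are stationary and independent. Put $\rho=\sum_n\varrho_n/\mathbb EU_n\le1$ and $K=2+\lfloor\rho/\sqrt{2\varepsilon}\rfloor$. The *job* of slot $t$ has two parts.

- Each terminal that is at a polling offset in slot $t$ gets a round of its own. It transmits if it requests in slot $t$.
- The contenders of slot $t$ choose uniformly among $K$ rounds. The participants of each collision choose again among $K$ new rounds, recursively.

A job delivers one packet from every requester and identifies the requesters. So if the initial phases are public and the jobs are run in order, everyone knows whom the next job polls.

A job lasts at most
$$\#\text{requests}+\varepsilon\,\#\text{polls}+K\varepsilon+(1+K\varepsilon)\sum_{\{n,k\}}V_{nk}. \tag{14}$$
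The sum is over pairs of contenders, and $V_{nk}$ counts the collisions they share. It has mean $1/(K-1)$ and bounded second moment. The sum therefore has mean at most $\rho^2/(2K-2)\le\rho\sqrt{\varepsilon/2}$. So (14) has mean at most
$$\sum_n\frac{1+\omega_n}{\mathbb EU_n}+O(\varepsilon)\le1-\tfrac12\varepsilon^{2/3}.$$

Use frames of $L=\lceil N^{2/3}\rceil$ slots, and run the jobs of each frame during the next one. A round is started for a job only if a full slot of the frame remains. An *overflow* occurs if the jobs do not finish.

For large $N$, a terminal requests at most once and is polled at most once per frame. The two counts are then sums of independent indicators, with variance $O_\varepsilon(L)$.

For the collision term, let $\alpha_n=\varrho_n/\mathbb EU_n$. Over a frame, the total of one pair has second moment $O(L\alpha_n\alpha_k)$. Two pairs that share a terminal have product moment $O(L\alpha_n\alpha_k\alpha_l)$, since all three terminals must contend in the same slot. Disjoint pairs are independent. Since $\sum_n\alpha_n\le1$, this variance is also $O(L)$.

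By Chebyshev's inequality, a frame overflows with probability $O_\varepsilon(1/L)$.

**Step 3: Restarts.** Fix a large integer $D$ before choosing $N$. For some $j\in\{1,\dots,D\}$, the terminals with $ND^{2j-1}<\tau_n\le ND^{2j+1}$ carry at most a $1/D$ share of $\sum_nA_n$. Let $\ell$ be $ND^{2j}$ rounded up to a multiple of $L$.

The protocol alternates blocks of $\ell$ slots with round-robin sweeps of $N$ slots. Each block starts the request processes in independent stationary states, by drawing a fictitious past from the common randomness. Jobs of the block's last frame are discarded. After an overflow, everyone stays silent until the sweep. A block overflows with probability $O_{\varepsilon,D}(N/L^2)=o(1)$.

Consider slot $t$ of a block. Suppose there is no overflow and the terminal made two requests in slots $1,\dots,t-2L$. Then the last of its requests in those slots had a real trigger and has been served, so $h(t)\le\tilde h(t-2L)+2L$. Each cycle lasts at most $X+O(\tau)$, so fewer than two requests occur with probability at most $Ce^{-t/(C\tau)}$, where $C=C(B)$.

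In every case $h(t)\le t+N+a^*$, where $a^*$ is the age of the packet sent in the previous sweep (zero in the first block). This age has mean at most $\sigma$ and is independent of the block. Hence
$$\mathbb Eh(t)\le\tilde A+2L+(t+N+\sigma)\big(Ce^{-t/(C\tau)}+o(1)\big).$$
During the following sweep, the mean AoI is at most $\mathbb Eh(\ell)+N=O(\tau+N)$. The terminal's average AoI is therefore at most
$$\tilde A+O\Big((\tau+N)\min\Big\{1,\frac{\tau+N}\ell\Big\}\Big)+o(\tau+N),$$
where the constant in $O(\cdot)$ does not depend on $D$.

Averaged over the network, the error terms of terminals with $\tau_n\le ND^{2j-1}$ total $O(\Delta_0/D)$. By the choice of $j$, so do those of terminals with $ND^{2j-1}<\tau_n\le ND^{2j+1}$. For the remaining terminals, the sweeps alone give a mean AoI of at most $\sigma_n+\ell+N\le A_n(1+O(1/D))$.

Combining these bounds with (13), and taking $D\ge1/\varepsilon$, proves the upper bound in (6). ∎

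## Appendix E: Proof for Theorem 4

Round robin gives $h_n(t)\le a_n(t-N)+N$, and hence an average AoI of at most $3\Delta^*$. We may therefore assume $\varepsilon\le1/16$ and $N\ge8$.

Run Algorithm 1. Let $\tilde h_n$ be the AoI of terminal $n$ in its own simulation. It has the same law as $h_n$ under $\pi$. The request processes are independent, and the expected number of requests in each slot is at most one.

**Step 1: One attempt.** Put $L'=L-K\varepsilon$, and suppose that $k$ other terminals attempt in the same frame. An attempt succeeds if it is alone in its position and at most $L'-1$ others precede it.

Given that it is alone in position $j$, the number preceding it is binomial with parameters $k$ and $(j-1)/(K-1)$. The function $x\mapsto\Pr(\mathrm{Bin}(k,x)<L')$ is nonincreasing, and its integral over $[0,1]$ is $\min\{1,L'/(k+1)\}$. So the success probability satisfies
$$s(k)\ge(1-1/K)^{k+1}\min\{1,L'/(k+1)\}.$$

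With $\chi=(k+1-L)^+/L$, this gives
$$\frac1{s(k)}\le e^{L/(K-1)}\frac L{L'}\,e^{2\chi}\le\big(1+2\sqrt\varepsilon+O(\varepsilon+L^{-1})\big)e^{2\chi}.$$
The count $k$ is a sum of independent indicators with mean at most $L$. Thus $\mathbb Ee^{\theta k}\le\exp(L(e^\theta-1))$ for $\theta\ge0$, and $\mathbb Ee^{4\sqrt L\chi}=O(1)$. By convexity, $e^{2\chi}-1\le L^{-1/2}e^{2\sqrt L\chi}$. Hence, in every frame, $Y=1/s(k)-1$ satisfies
$$(\mathbb EY^2)^{1/2}\le\alpha:=2\sqrt\varepsilon+O(\varepsilon+L^{-1/2}).$$

**Step 2: Runs of failures.** Condition on the arrivals and the simulation of one terminal. This does not affect the counts $k$. Given all requests, its attempts in different frames fail independently, each with probability $Y/(1+Y)$.

By the arithmetic–geometric mean inequality, $j$ specified attempts all fail with probability at most
$$\rho_j=\sup_{\text{frames}}\mathbb E\Big(\frac Y{1+Y}\Big)^j .$$
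For $j\ge2$, the binomial theorem gives $(Y/(1+Y))^j\le Y^2/\binom j2$. Therefore $\sum_j\rho_j\le\alpha+2\alpha^2$.

**Step 3: The AoI.** Let $g_i$ be the arrival slot of the last packet requested in the terminal's $i$-th requesting frame. Put $g_0=1$ and $D_i=g_i-g_{i-1}$. Let $i(t)$ count the attempts whose frames have ended by slot $t$, and put $\hat h(t)=t+1-g_{i(t)}$. Then $\hat h(t)\le\tilde h(t-2L)+2L$ for $t>2L$.

A successful attempt $i$ delivers a packet that arrived in slot $g_i$ or later. So, under the conditioning of Step 2,
$$\mathbb Eh(t)\le\hat h(t)+\sum_{j=1}^{i(t)}\rho_jD_{i(t)-j+1}.$$

Let $T_i$ be the number of slots $t\le T$ with $i(t)=i$. On each such run $\hat h$ rises by one per slot, so $\sum_{t\le T}\hat h\ge\frac12\sum_iT_i^2$. For $g_{i-1}\le t<g_i$ we have $\hat h(t)\ge t+1-g_{i-1}$, so also $\sum_{t\le T}\hat h\ge\frac12\sum_{i\le i(T)}D_i^2$.

By Cauchy–Schwarz, $\sum_{i\ge j}T_iD_{i-j+1}\le2\sum_{t\le T}\hat h$ for each $j$. Removing the conditioning and averaging over the terminals gives
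$$\Delta^*_\varepsilon\le(1+2\alpha+4\alpha^2)(\Delta_\pi+2L).$$
Take the infimum over $\pi$, and use $L=\lceil N^{2/3}\rceil$ and $\Delta^*\ge N/2$. ∎
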